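# Smoothed Complexity and Certified Construction of Planar Min-Sum Voronoi Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $m$ clusters with a total of $N$ weighted points in the unit square, the *min-sum Voronoi diagram* assigns each location of the square to the cluster with the smallest sum of distances. As with $n$-ellipses, its edges can have algebraic degree exponential in the cluster size, and the resulting bounds on its size are exponential. We show that a very small random perturbation of the points removes this blow-up.

Suppose that the points are independent, their densities are at most $\sigma^{-2}$, and their weights lie in $[\sigma,1]$. Then the expected size of the diagram is $O(m^2N\log^3(N/\sigma))$, and also $O(mN(N/\sigma)^\eta)$ for every fixed $\eta>0$. For inverse-polynomial $\sigma$ there are instances of size $\Omega(mN)$, so the second bound is nearly tight. In the same model, a certified subdivision algorithm computes an $\varepsilon$-isotopic diagram in an expected $N(m\log(N/\sigma\varepsilon))^{O(1)}$ bit operations, and two $n$-ellipses cross an expected $O(n\log^3(n/\sigma))$ times in the square.

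Without perturbation the near-linear bounds fail: three clusters can produce $\Omega(N^2)$ faces, and two weighted $n$-ellipses can cross $\Omega(n^{3/2})$ times. Whether the worst-case size is polynomial remains open.

**Keywords and phrases** min-sum Voronoi diagram, n-ellipse, subdivision, certified algorithms, smoothed analysis

## 1 Introduction

In facility location, the cost of serving a group of customers from a location is the sum of the distances to them. When there are several groups, one wants a map showing which group is cheapest to serve from each location. The same map answers nearest-neighbor queries among uncertain points, where the sums are expected distances [2].

Let $A_1,\dots,A_m$ be *clusters* of weighted points, called *foci*, in the box $B_0=[0,1]^2$. The total number of foci is $N$. Each cluster has an *offset* $c_i$, which may be zero, and a *Fermat distance function*

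$$\varphi_i(x)=c_i+\sum_{a\in A_i}w(a)\,\|x-a\|.$$

The *min-sum Voronoi diagram* partitions $B_0$ according to which $\varphi_i$ is smallest. A level set of one such function with $n$ foci is an *$n$-ellipse*. The crossings of two $n$-ellipses are the vertices of a diagram of three functions, one of which is constant.

Exact algebraic methods meet two obstacles here. First, an $n$-ellipse has degree up to $2^n$ [16], so Bézout's theorem allows two of them to cross $4^n$ times. The same theorem gives exponential bounds for the diagram. Second, even deciding which cluster owns a given point means comparing two sums of square roots, for which no polynomial-time algorithm is known.

We show that both obstacles disappear when the foci are perturbed, even by an exponentially small amount. For a fixed number of clusters, the size of the diagram and the time to certify its topology are then linear in $N$, up to powers of $\log N$ and of the number of bits of precision.

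**Related Work.** Our starting point is [1], which gives certified subdivision algorithms for the minimizer of one Fermat distance function and for its level sets. Its published version suggests the min-sum diagram as a further direction. Replacing the sum by a minimum or a maximum gives the color and Hausdorff Voronoi diagrams, whose edges are polygonal [3, 15]. Agarwal et al. [2] study the expected-distance diagram. They construct it exactly for squared Euclidean and rectilinear distances, and approximate it for the Euclidean distance without preserving its topology. We know of no earlier subexponential bound for the Euclidean diagram itself.

Plantinga and Vegter [17] compute isotopic approximations of curves by subdivision, and Bennett et al. [6] treat minimization diagrams. Subdivision in the style of [17] can need a number of boxes exponential in the bit size [8]. Its smoothed analysis for polynomials gives bounds polynomial in the inverse size of the perturbation [9].

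Several of our tools are borrowed. Bounding the topology of a well-conditioned zero set by polynomial approximation goes back to Yomdin [20]; see also [7, 10]. The multiscale expansion of a kernel comes from the fast multipole method [12]. We use Yomdin's quantitative Sard theorem [19, 21] and the lower envelope bound of Halperin and Sharir [13]. Our random model is the bounded-density version [5] of smoothed analysis [18].

**Our Contributions.** In the first three items, the foci are independent with densities at most $\sigma^{-2}$, and the weights lie in $[\sigma,1]$.

- We bound the expected size of the diagram in $B_0$ by $O(m^2N\log^3(N/\sigma))$ and by $O(mN(N/\sigma)^\eta)$ (Theorem 10).
- We construct instances with inverse-polynomial $\sigma$ and $\Omega(mN)$ faces (Theorem 13).
- We give a certified algorithm whose expected bit complexity is $N(m\log(N/\sigma\varepsilon))^{O(1)}$ (Theorems 7 and 10).
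- For arbitrary rational input with weights in $[\varepsilon,1]$, we compute the exact topology for foci moved by at most $\varepsilon$, in expected time polynomial in $N$ and $\log(1/\varepsilon)$ (Corollary 12).
- We prove worst-case lower bounds of $\Omega(N^2)$ faces for three clusters, and of $\Omega(n^{3/2})$ crossings for two weighted $n$-ellipses (Theorems 14 and 15).

We do not obtain a polynomial upper bound for all unperturbed inputs. Complete proofs are given in the Appendix.

## 2 Preliminaries

Throughout, $m\ge2$, the weights lie in $(0,1]$, and $|c_i|\le 2N$. All clusters are non-empty, except that $A_1$ may be empty if every other cluster has at least two foci. Thus $m\le N$, and every $\varphi_i$ is $N$-Lipschitz.

Let $\psi=(\psi_1,\dots,\psi_m)$ be functions on $B_0$. Their *diagram* consists of the following features.

- A *face* is a connected component of a *cell* $\{x:\psi_i(x)<\psi_j(x)\text{ for all }j\ne i\}$.
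- An *edge* is a connected component of the set of interior points at which exactly two functions are minimal.
- A *vertex* is an interior point with at least three minimal functions, or a boundary point with at least two.

The *size* of the diagram is the number of its features. Two diagrams are *$\varepsilon$-isotopic* if an isotopy of $B_0$ carries one to the other, preserves the set of minimal indices, and moves each point along a path of length at most $\varepsilon$.

We consider two problems.

**P1. Size:** Bound the size of the diagram of $\varphi=(\varphi_1,\dots,\varphi_m)$.

**P2. Isotopic Diagram:** Given $\varepsilon\in(0,1]$, compute a labeled planar map that is $\varepsilon$-isotopic to this diagram. Its edges are given as chains of algebraic arcs.

**Input Model.** An algorithm may request any input number to any absolute precision. We count bit operations, including the bits read.

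▶ **Definition 1.** *A random instance is* $\sigma$-smooth, *for $\sigma\in(0,1]$, if its weights are fixed numbers in $[\sigma,1]$, its offsets are fixed, and its foci are independent points of $B_0$ with densities at most $\sigma^{-2}$.*

For example, an adversary may choose a square of side $\sigma$ for each focus, and the focus is then drawn uniformly from that square.

**The Margin.** A *stratum* is $B_0$, one of its closed sides, or one of its corners. For indices $I=(i_0<i_1<\dots<i_k)$ with $1\le k\le3$, let

$$F_I=(\psi_{i_1}-\psi_{i_0},\dots,\psi_{i_k}-\psi_{i_0}).$$

For a point $x$ of a stratum $G$, let $J_GF_I(x)$ be the Jacobian along $G$, and put

$$\nu(I,G,x)=\min_{\|y\|=1}\|y^TJ_GF_I(x)\|.$$

In particular, $\nu=0$ when $k>\dim G$.

▶ **Definition 2.** *The* margin $\mu(\psi)$ *of a $C^1$ family $\psi$ is the smaller of $1$ and*

$$\inf_{I,\;G,\;x\in G}\ \max\{\|F_I(x)\|,\ \nu(I,G,x)\}.$$

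*The margin $\mu$ of an instance is defined in the same way for $\psi=\varphi$, with $\nu=0$ whenever $x$ is a focus.*

If the margin is positive, the edges are smooth and cross the boundary transversally, and every interior vertex has degree three.

Let $\|\psi\|_{C^1}$ be the maximum of $|\psi_i(x)|$ and $\|\nabla\psi_i(x)\|$ over all $i$ and $x\in B_0$. Since $k\le3$, any two $C^1$ families satisfy

$$|\mu(\psi)-\mu(\psi')|\le4\|\psi-\psi'\|_{C^1}.\tag{1}$$

We need the following quantitative case of Thom's isotopy lemma.

▶ **Lemma 3.** *Let $\psi,\psi'$ be $C^2$ families with $\|\psi-\psi'\|_{C^1}\le\delta$ and $\mu(\psi)\ge\tau\ge8\delta>0$. Then their diagrams are $(16\delta/\tau)$-isotopic. (Refer to Appendix B.)*

## 3 Certified min-sum diagrams

Features of the diagram may be extremely close together, so we cannot afford to subdivide until they are separated. We subdivide only towards the foci, and use polynomials of logarithmic degree to resolve the features inside each box.

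### 3.1 Replacing the square roots

We first cut off the singularity of each distance function. The result is then approximated by a spline whose pieces shrink towards the focus.

▶ **Lemma 4.** *Let $\lambda\ge1$, $s\ge7$ and $D\ge1$ be integers, and let $r=8\cdot2^{-\lambda}$. There are $C^2$ families $\varphi^\circ$ and $\widetilde\varphi$ with the following properties.*

1. *We have $|\varphi_i^\circ-\varphi_i|\le Nr$. Moreover, $\varphi^\circ=\varphi$ near every point whose distance from all foci is at least $r$.*
2. *We have $\|\widetilde\varphi-\varphi^\circ\|_{C^1}=O(N2^{(6-s)D})$.*
3. *For every set $I$ of clusters, with $n_I$ foci in total, there is a quadtree of depth at most $\lambda+s$ with $O(1+n_I4^s(\lambda+s))$ leaves. On each leaf, all $\widetilde\varphi_i$ with $i\in I$ are polynomials of degree at most $D+20$.*
4. *For $s=7$, the quadtree of all clusters and its polynomials can be computed, with dyadic coefficients, in $N(mD\lambda\log N)^{O(1)}$ bit operations.*

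*(Refer to Appendix A.)*

The construction uses, for each focus $a$, a dyadic point $a'\in B_0$ with $\|a-a'\|_\infty\le2^{-\lambda}$. We call $a'$ the *rounded focus*.

### 3.2 Certifying the replacement

▶ **Definition 5.** *The family $\widetilde\varphi$ is a* $\tau$-surrogate with error $\delta$ *if $Nr\le\tau/100$ and $\|\widetilde\varphi-\varphi^\circ\|_{C^1}\le\delta\le\tau/100$. The* margin test $C^\tau(\widetilde\varphi)$ *succeeds if and only if both of the following hold:*

1. *$\mu(\widetilde\varphi)\ge\tau$;*
2. *$|\widetilde\varphi_i(a')-\widetilde\varphi_j(a')|\ge\tau$ for all $i\ne j$ and all rounded foci $a'$.*

This test involves only polynomials with dyadic coefficients, so it can be evaluated exactly. It is a soft predicate in the spirit of [1]: success is always conclusive, and it eventually succeeds if the margin is positive.

▶ **Lemma 6.** *Let $\widetilde\varphi$ be a $\tau$-surrogate with error $\delta$. If $C^\tau(\widetilde\varphi)$ succeeds, the diagrams of $\varphi$ and $\widetilde\varphi$ are $(16\delta/\tau)$-isotopic. If $\tau\le\mu/2$, the test succeeds. (Refer to Appendix B.)*

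**Algorithm 1** Certified min-sum diagram

**Input:** Clusters $A_1,\dots,A_m$ with weights and offsets, and $\varepsilon\in(0,1]$. **Output:** A labeled planar map.

```
1  for τ = 1/2, 1/4, 1/8, ... do
2  |  S ← a τ-surrogate with error ετ/100;        // Lemma 4, s = 7
3  |  if C^τ(S) then
4  |  |  compute the diagram of S in every leaf;
5  |  |  return these diagrams, glued along the leaf boundaries;
```

▶ **Theorem 7.** *Whenever Algorithm 1 terminates, its output is $\varepsilon$-isotopic to the min-sum diagram. If $\mu>0$, it terminates after $N(m\log(N/\mu\varepsilon))^{O(1)}$ bit operations. (Refer to Appendix B.)*

## 4 Bounding the size

### 4.1 Using the margin

Lemma 4 can be used in two ways. High degree and few pieces give a polylogarithmic dependence on the margin. Constant degree and more pieces allow us to apply bounds on lower envelopes, which saves a factor of almost $m$.

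▶ **Theorem 8.** *The diagram of an instance with margin $\mu>0$ has size $O(m^2N\log^3(N/\mu))$. For every fixed $\eta>0$, it also has size $O(mN(N/\mu)^\eta)$. (Refer to Appendix C.)*

### 4.2 Perturbing the foci

It remains to show that the margin is rarely small. An argument based on the algebraic degree of the degenerate instances would lose an exponential factor.

Instead, we fix all foci except one in each of at most three clusters. A tie at $x$ prescribes the distances from $x$ to these free foci. The ties are therefore parametrized by $x$ and at most three angles. Nearly degenerate instances lie close to near-critical values of this parametrization, and Sard's theorem applies in bounded dimension.

▶ **Lemma 9.** *For a $\sigma$-smooth instance and $0<\tau\le1$,*

$$\Pr[\mu<\tau]=O\big((N/\sigma)^{13}\,\tau^{1/110}\big).$$

*(Refer to Appendix D.)*

The exponents affect only constant factors in our main result.

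▶ **Theorem 10.** *The expected size of the min-sum diagram of a $\sigma$-smooth instance is*

$$O\big(m^2N\log^3(N/\sigma)\big),\quad\text{and also}\quad O\big(mN(N/\sigma)^\eta\big)\ \text{ for every fixed }\eta>0.$$

*Algorithm 1 terminates almost surely, after an expected $N(m\log(N/\sigma\varepsilon))^{O(1)}$ bit operations. (Refer to Appendix D.)*

▶ **Corollary 11.** *Let $n\ge2$. Two $n$-ellipses with fixed radii, and with foci and weights as in Definition 1, have an expected $O(n\log^3(n/\sigma))$ common points in $B_0$.*

The algorithm can also supply the randomness itself, as in controlled perturbation [14]. This covers degenerate inputs.

▶ **Corollary 12.** *Consider any rational instance with weights in $[\varepsilon,1]$. A Las Vegas algorithm moves each focus by at most $\varepsilon$ to a rational point, and returns a map that is $\varepsilon$-isotopic to the diagram of the moved foci. After reading the input, it uses an expected $N(m\log(N/\varepsilon))^{O(1)}$ bit operations.*

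Both corollaries are proved in Appendix D.

## 5 Lower bounds

In this section $C$ is an absolute constant. The proofs are in Appendix E.

▶ **Theorem 13.** *For every even $m\ge6$ and every $n\ge1$, there are $m$ clusters of $8n$ foci each, with unit weights and zero offsets, whose diagram has $\Omega(mN)$ faces. This remains true if every focus is moved arbitrarily by at most $N^{-C}$.*

Thus, for $\sigma=N^{-C'}$ with any fixed $C'\ge C$, Theorem 10 is optimal up to a factor of $N^\eta$. Much smaller perturbations allow larger diagrams.

▶ **Theorem 14.** *For all large $n$, there are three clusters of $2n$ foci each, with unit weights and zero offsets, whose diagram has $\Omega(N^2)$ faces. This remains true if every focus is moved arbitrarily by at most $2^{-CN}$.*

Taking $\sigma=2^{-CN}$ shows that at least one of the three logarithmic factors in Theorem 10 is necessary. Convexity does not make the number of crossings of two $n$-ellipses linear either.

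▶ **Theorem 15.** *There are two weighted ellipses, each with at most $n$ foci, that cross $\Omega(n^{3/2})$ times.*

**Concluding remarks.** The main remaining question is whether the diagram has polynomial size for every input. By Theorem 8, instances of superpolynomial size would need margins smaller than $2^{-N^c}$ for every constant $c$. The question resembles Maxwell's problem on the number of equilibria of point charges [11]. It would also be useful to bring the running time's dependence on $m$ down to that of the size bound. Algorithm 1 has not been implemented.

## A Details on the surrogates

**Proof of Lemma 4.** Let $\kappa(t)=1-10|t|^3+15t^4-6|t|^5$ for $|t|\le1$, and $\kappa(t)=0$ otherwise. This function is nonnegative and $C^2$, and its integer translates sum to one. For $v\in2^{-\ell}\mathbb Z^2$, put

$$\kappa_{\ell,v}(x)=\kappa(2^\ell(x_1-v_1))\,\kappa(2^\ell(x_2-v_2)).$$

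For each $\ell$, these bumps form a partition of unity. Each is a polynomial of degree at most $10$ on every dyadic square of level $\ell$, that is, of side $2^{-\ell}$.

*Construction.* Fix a focus $a$. For $0\le\ell\le\lambda$, let $\beta_\ell$ be the sum of the $\kappa_{\ell,v}$ with $\|v-a'\|_\infty\le3\cdot2^{-\ell}$. Then

$$\beta_\ell(x)=1\ \text{ if }\|x-a\|_\infty\le2^{-\ell},\qquad \beta_\ell(x)=0\ \text{ if }\|x-a\|_\infty\ge5\cdot2^{-\ell}.$$

In particular, $\beta_0=1$ on $B_0$. The function $\gamma_\ell=\beta_\ell-\beta_{\ell+1}$ is supported where $2^{-\ell-1}\le\|x-a\|_\infty\le5\cdot2^{-\ell}$. Every point lies in at most four of these supports. On $B_0$, define

$$\rho_a^\circ=(1-\beta_\lambda)\|x-a\|=\sum_{\ell<\lambda}\sum_v\gamma_\ell\,\kappa_{\ell+s,v}\,\|x-a\|,\qquad \widetilde\rho_a=\sum_{\ell<\lambda}\sum_v\gamma_\ell\,\kappa_{\ell+s,v}\,T_v.$$

Here $T_v$ is the Taylor polynomial of degree $D$ of $\|x-a\|$ at $v$, and only terms with $\gamma_\ell\kappa_{\ell+s,v}\not\equiv0$ are included. We obtain $\varphi^\circ$ and $\widetilde\varphi$ by substituting these functions for the distances. Both families are $C^2$. Property 1 holds because $5\sqrt2<8$.

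*Error.* For an included term, $R=\|v-a\|$ lies between $2^{-\ell-2}$ and $8\cdot2^{-\ell}$. The function

$$h\mapsto\sqrt{R^2+2\langle v-a,h\rangle+h_1^2+h_2^2}$$

is holomorphic on the ball $\|h\|\le R/4$ in $\mathbb C^2$, and is bounded there by $2R$. Put $\theta=2^{6-s}\le1/2$. By Cauchy's estimates, its Taylor remainder is $O(2^{-\ell}\theta^{D+1})$ for $\|h\|\le2^{2-\ell-s}$. Hence the gradient of the remainder is $O(2^s\theta^{D+1})=O(\theta^D)$ on the support of $\kappa_{\ell+s,v}$.

The factor $\gamma_\ell\kappa_{\ell+s,v}$ is bounded by $1$ and has gradient $O(2^{\ell+s})$. Only $O(1)$ terms are active at any point. Therefore $\|\widetilde\rho_a-\rho_a^\circ\|_{C^1}=O(\theta^D)$, which gives Property 2.

*Subdivision.* Split a square of level $j<\lambda+s$ if it lies within $\ell_\infty$-distance $6\cdot2^{s-j}$ of a rounded focus of $I$. Each focus causes $O(4^s)$ splits per level. On a leaf of level $j$, the terms with $\ell+s>j$ vanish, and the remaining terms are polynomials of degree at most $D+20$. This proves Property 3.

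*Computation.* For $s=7$ there are $O(N\lambda)$ terms in total. Round the offsets, and the coefficients of $w(a)T_v$ in powers of $x-v$, to absolute precision $2^{-O(D+\lambda)}$. This preserves both smoothness and Property 2. Since $R\ge2^{-\lambda-2}$, it requires only $O(D\lambda)$ bits of each focus and weight.

Each term is supported on $O(1)$ nodes of level $\ell+s$. Store its polynomial pieces at those nodes. A traversal from the root then accumulates the $m$ polynomials of every leaf. There are $O(N\lambda)$ nodes, so Property 4 follows. ◀

## B Correctness and termination of Algorithm 1

**Proof of Lemma 3.** Let $\psi^t=(1-t)\psi+t\psi'$. By (1), every $\psi^t$ has margin at least $\tau/2$. We construct a vector field on $B_0\times[0,1]$.

Fix $(x_0,t_0)$. Let $I$ be the set of minimal indices there, and let $G$ be the smallest stratum containing $x_0$. Choose a neighborhood in which all minimal indices belong to $I$, and which meets only those sides that contain $x_0$. If $|I|=1$, put $v=0$ in this neighborhood.

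Otherwise $F_I=0$ at $(x_0,t_0)$, so $|I|-1\le\dim G$ and $\nu\ge\tau/2$. Shrink the neighborhood until the Jacobian in the directions of $G$ has $\nu\ge\tau/4$ throughout. Let $v$ be the least-norm vector parallel to $G$ that solves

$$J_GF_I\cdot v=-\partial_tF_I.$$

Then $v$ is $C^1$, and $\|v\|\le4\delta/(\tau/4)=16\delta/\tau$.

At every point of the neighborhood, the field $(v,1)$ annihilates the differences of the functions that are minimal there. It is also tangent to every side containing the point. These conditions and the norm bound are preserved by convex combinations. A partition of unity thus gives a global $C^1$ field with the same properties.

Fixing the set of minimal indices and the smallest stratum defines a $C^2$ submanifold, and the field is tangent to it. By uniqueness of solutions of differential equations, these two data are locally constant along every trajectory. The flow is the required isotopy. ◀

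**Proof of Lemma 6.** Let $x$ be within distance $r$ of a focus $a$, so that $\|x-a'\|\le2r$. Then

$$|\varphi_i(x)-\widetilde\varphi_i(a')|,\ \ |\varphi_i^\circ(x)-\widetilde\varphi_i(a')|\ \le\ 4Nr+\delta\ \le\ \tau/20.\tag{2}$$

Suppose that the test succeeds. By (2), the families $\varphi$ and $\varphi^\circ$ have the same strict order at all such points. They agree everywhere else, so they have the same diagram. Now apply Lemma 3 to $\widetilde\varphi$ and $\varphi^\circ$.

Suppose that $\tau\le\mu/2$. At a focus, any two functions of $\varphi$ differ by at least $2\tau$. By (2), any two functions of $\widetilde\varphi$ differ by at least $1.9\tau$ at the rounded focus. Again by (2), any two functions of $\varphi^\circ$ differ by at least $1.8\tau$ within distance $r$ of the focus. Elsewhere $\varphi^\circ=\varphi$, so $\mu(\varphi^\circ)\ge1.8\tau$. Finally, (1) gives $\mu(\widetilde\varphi)\ge\tau$. ◀

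**Proof of Theorem 7.** Lemma 6 gives correctness, and shows that the algorithm stops with $\tau>\mu/4$. Put $L=\log(N/\mu\varepsilon)$. There are $O(L)$ rounds. Each can use $\lambda,D=O(L)$, and so has $O(NL)$ leaves.

The first condition of the test fails exactly when some closed leaf $S$, stratum $G$ and tuple $I$ satisfy

$$\exists x\in S\cap G\ \ \exists y:\quad \|y\|^2=1,\quad\|F_I(x)\|^2<\tau^2,\quad\|y^TJ_GF_I(x)\|^2<\tau^2.$$

This sentence has at most five variables, degree $O(L)$, and coefficients of $L^{O(1)}$ bits. Sentences with a fixed number of variables can be decided in time polynomial in the degree and bit size [4]. There are $O(m^4)$ sentences per leaf. The second condition needs $mN$ polynomial evaluations and $O(m^2N)$ comparisons.

In each leaf, we then compute a cylindrical decomposition adapted to its sides and to all differences $\widetilde\varphi_i-\widetilde\varphi_j$, together with signs and adjacencies. In two variables this takes $(mL)^{O(1)}$ bit operations [4]. Sorting the algebraic points found on each grid line matches the pieces of adjacent leaves. Merging adjacent pieces with the same minimal indices gives the diagram. The total cost is $N(mL)^{O(1)}$. ◀

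## C Proof of Theorem 8

Let $\tau=\mu/2$ and $L=\log(N/\mu)$. By Lemma 6, it suffices to bound the size of the diagram of any $\tau$-surrogate, and every such surrogate has positive margin.

Each edge is either a closed curve or ends at vertices, and each vertex meets at most three edges. The number of faces exceeds the number of edges by at most one. So it suffices to count vertices and closed edges.

**Closed edges and boundary vertices.** Use the quadtree of a pair $i,j$. A closed edge between these clusters is a connected component of the curve $\widetilde\varphi_i=\widetilde\varphi_j$. In one closed leaf, this curve has $O(D^2)$ components by the Milnor–Thom bound [4]. A boundary vertex is a simple root of a univariate polynomial, so there are $O(D)$ per leaf. Summing over all pairs gives

$$O\big(mN4^s(\lambda+s)D^2\big).\tag{3}$$

**Interior vertices, first bound.** Take $s=7$ and $\lambda,D=O(L)$, and use the quadtree of a triple $I$. In a closed leaf, each vertex of this triple is a nonsingular common zero of two polynomials of degree at most $D+20$. By Bézout's theorem there are $O(D^2)$ of them. Since $\sum_In_I=O(m^2N)$, the total is $O(m^2NL^3)$. This also dominates (3).

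**Interior vertices, second bound.** Now let $D$ be a constant. Take $\lambda=O(L)$ and $s=L/D+O(1)$, with logarithms to base two. Then $4^s=O((N/\mu)^{2/D})$.

Give each cluster its own quadtree. A *patch* is a leaf of one of these trees together with its polynomial. The number of patches satisfies $m\le K=O(N4^sL)$.

Build one further quadtree by splitting a square whenever it properly contains more than $m$ patch domains. At most $K/m$ squares are split at each of the $O(L)$ levels, so this tree has $O(KL/m)$ leaves. The interior of each leaf meets at most $2m$ patch domains: at most $m$ lie properly inside it, and at most $m$ contain it.

We use the following theorem of Halperin and Sharir [13]. The lower envelope of $k$ partially defined bivariate algebraic functions of constant description complexity, in general position, has $O(k^{2+\eta'})$ vertices for every $\eta'>0$.

To meet the general position assumption, first add small constants to the $\widetilde\varphi_i$. By Lemma 3, this leaves the size unchanged. For almost all choices, no triple tie lies on a line of the finest grid, because the image of a segment under a $C^1$ map to $\mathbb R^2$ has area zero. Each interior vertex is now a transversal intersection of three patches, strictly below the other patches and away from all patch boundaries. It therefore survives a sufficiently small perturbation of the patches into general position.

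Applying the theorem in each leaf bounds the number of interior vertices by

$$O\big((KL/m)\,m^{2+\eta'}\big)=O\big(m^{1+\eta'}N(N/\mu)^{2/D}L^2\big).$$

This dominates (3). Since $m\le N$, choosing $D$ large and $\eta'$ small proves the claim. ◀

## D The margin of a smooth instance

### D.1 Near-critical values

We use Yomdin's quantitative Sard theorem [19], [21, Chapter 9], in the following form. Let $\Psi$ be a $C^{10}$ map from a ball of bounded radius in $\mathbb R^p$ to $\mathbb R^q$. Suppose that its derivatives of orders $1$ to $10$ are bounded by $M\ge1$. Suppose also that, on a set $\Sigma$, the singular values of its Jacobian are at most $\lambda_1\ge\lambda_2\ge\cdots$. Then, for $0<t\le1$, the set $\Psi(\Sigma)$ can be covered by

$$O\Big(\sum_{j=0}^{\min(p,q)}\lambda_1\cdots\lambda_j\,t^{-j}(M/t)^{(p-j)/10}\Big)$$

balls of radius $t$.

Let $p\le5$ and $q\le6$. Take for $\Sigma$ the set of points where $\|Y^TJ\Psi\|\le t$ for some unit vector $Y$. We may use $\lambda_j=O(M)$, with $\lambda_q=t$ if $q\le p$. Every term of the sum is then $O(M^6t^{-(q-1)-1/2})$. Consequently,

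$$\text{the $t$-neighborhood of }\Psi(\Sigma)\text{ has volume }O(M^6t^{1/2}).\tag{4}$$

### D.2 Proof of Lemma 9

We may assume that $\tau\le\sigma$, since the claim is trivial otherwise. In this proof, let $r=\tau^{1/110}$.

**Ties near foci.** Fix a focus $b$ and two clusters $A_i,A_j$. Their union contains a focus $a$ other than $b$. Condition on all foci except $a$. The event $|\varphi_i(b)-\varphi_j(b)|\le4Nr$ confines $\|a-b\|$ to an interval of length at most $8Nr/\sigma$. It therefore has probability $O(Nr/\sigma^3)$.

Thus, outside an event of probability $O(N^4r/\sigma^3)$, any two functions differ by more than $4Nr$ at every focus. In that case they differ by more than $2Nr>\tau$ within distance $r$ of every focus.

**Ties away from foci.** Fix $I=(i_0<\dots<i_k)$ and a stratum $G$. For $j=1,\dots,k$, choose a focus $a_j\in A_{i_j}$, and let $w_j$ be its weight. Condition on all other foci. The components of $F_I$ can be written as

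$$F_j(x)=w_j\big(\|x-a_j\|-u_j(x)\big),$$

where the $u_j$ depend only on the fixed foci.

In each $u_j$, replace every distance $\|x-a\|$ by $\chi(\|x-a\|/r)\|x-a\|$. Here $\chi$ is a fixed smooth function that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. This changes nothing near points at distance at least $r$ from all foci. On bounded sets, the modified $u_j$ and its derivatives up to order $10$ are $O(M)$, where $M=N\sigma^{-1}r^{-9}$.

Let $e(\theta)=(\cos\theta,\sin\theta)$, and define

$$\Psi(x,\theta_1,\dots,\theta_k)=\big(x+u_j(x)\,e(\theta_j)\big)_{j=1}^k\in\mathbb R^{2k}.$$

We consider $\Psi$ on a ball of dimension $\dim G+k\le5$ containing $G\times[0,2\pi]^k$. Its derivatives up to order $10$ are $O(M)$.

Suppose that some $x\in G$, at distance at least $r$ from all foci, satisfies $\|F_I(x)\|<\tau$ and $\|y^TJ_GF_I(x)\|<\tau$ for a unit vector $y$. Choose $\theta_j$ so that $a_j=x+\|x-a_j\|\,e(\theta_j)$. Then

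$$\|\Psi(x,\theta)-(a_1,\dots,a_k)\|\le\tau/\sigma,\qquad\nabla F_j(x)=-w_j\big(e(\theta_j)+\nabla u_j(x)\big).$$

The vector $Y=(y_jw_je(\theta_j))_{j=1}^k$ has norm at least $\sigma$. It is orthogonal to every $\partial\Psi/\partial\theta_j$. For a direction $h$ parallel to $G$,

$$Y^T\partial_h\Psi=\sum_jy_jw_j\langle e(\theta_j)+\nabla u_j,h\rangle=-y^T\partial_hF_I.$$

Hence $(a_1,\dots,a_k)$ lies in the set described in (4), with $t=\tau/\sigma$. The joint density of these foci is at most $\sigma^{-6}$, so this happens with probability $O(\sigma^{-6}M^6(\tau/\sigma)^{1/2})$.

There are $O(N^4)$ choices of $I$ and $G$. Altogether,

$$\Pr[\mu<\tau]=O\big(N^4\sigma^{-3}r+N^{10}\sigma^{-25/2}r^{-54}\tau^{1/2}\big).$$

Since $r^{-54}\tau^{1/2}=r$, the lemma follows. ◀

### D.3 Consequences

**Proof of Theorem 10.** Put $X=(N/\sigma)^{1430}$. Lemma 9 gives $\Pr[1/\mu>Xt]=O(t^{-1/110})$ for $t\ge1$. So $\mu>0$ almost surely. For fixed $p>0$ and $0<\eta'<1/110$, integrating this tail gives

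$$\mathbb E\,\log^p(N/\mu)=O(\log^p(N/\sigma)),\qquad \mathbb E\,(N/\mu)^{\eta'}=O\big((N/\sigma)^{1431\eta'}\big).$$

Take expectations in Theorems 7 and 8, with $\eta'\le\eta/1431$. ◀

**Proof of Corollary 11.** Let $A_1$ be empty, with offset zero. Let $A_2,A_3$ be the two sets of foci, with the negated radii as offsets. We may assume that both radii are at most $2n$, since otherwise an ellipse misses $B_0$. Every common point of the ellipses is a vertex of this diagram, so Theorem 10 applies with $m=3$. ◀

**Proof of Corollary 12.** For each focus, choose a dyadic square in $B_0$ that contains it and has side in $(\varepsilon/4,\varepsilon/2]$. Replace the focus by a uniform random point of this square. The new instance is $(\varepsilon/4)$-smooth. Run Algorithm 1, generating random bits only when they are requested.

On termination, set all unread bits of the foci to zero. The algorithm would have run identically on this rational instance, so Theorem 7 certifies its output for it. Theorem 10 bounds the expected cost. ◀

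## E Details on the lower bounds

### E.1 Proof of Theorem 13

All clusters will be small displacements of one common point set. Around each of $n$ sites, the displacements create a grid of $\Omega(m^2)$ faces.

**A local gadget.** For a finite set $P\subset\mathbb R^2\setminus\{0\}$ and vectors $v_p$, let

$$H(\xi)=\sum_{p\in P}\Big\langle v_p,\frac{p-\xi}{\|p-\xi\|}\Big\rangle.$$

We claim that there is a fixed set $P$ of eight points with the following property. Every polynomial of degree at most two is the second-order Taylor polynomial at $0$ of some $H$ with $\sum_pv_p=0$.

Consider the linear map that sends a finitely supported family $(v_p)$ to the pair consisting of this Taylor polynomial and $\sum_pv_p$. Its target has dimension $6+2=8$. If the map were not onto, some nonzero linear functional would vanish on its image. Then there would be a constant-coefficient differential operator $\Lambda$ of order at most two and a vector $b$, not both zero, such that $\Lambda\|p\|+\langle b,p\rangle$ is constant for $p\ne0$.

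The homogeneous parts of this function, of degrees $1$, $0$ and $-1$, are

$$\Lambda_0\|p\|+\langle b,p\rangle,\qquad\frac{\Lambda_1p_1+\Lambda_2p_2}{\|p\|},\qquad\frac{\Lambda_{11}p_2^2-\Lambda_{12}p_1p_2+\Lambda_{22}p_1^2}{\|p\|^3}.$$

The first and third must vanish and the second must be constant. This forces $\Lambda=0$ and $b=0$. So the map is onto, and choosing a basis of its target proves the claim.

**The clusters.** Let $m=2k$, and let $0<g\le1/k$. For $1\le i,j\le k$, define

$$q_i(\xi)=(\xi_1-ig)^2,\qquad q_{k+j}(\xi)=(\xi_2-jg)^2-g^2/16.$$

For each of these $m$ polynomials, the claim gives bounded vectors $v_{i,p}$ with $H_i(\xi)=q_i(\xi)+O(\|\xi\|^3)$ near $0$. Since $\sum_pv_{i,p}=0$, we also have $H_i(\xi)=O(1/\|\xi\|)$ for large $\xi$.

Place sites $z_1,\dots,z_n$ on $[1/4,3/4]\times\{1/2\}$ with spacing $1/(2n)$, and let

$$A_i=\{z_t+\rho p+\delta v_{i,p}:\ 1\le t\le n,\ p\in P\}.$$

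Choose $g=c/k^3$, $\rho=cg^2/n^2$ and $\delta=cg^2\rho/n$, where $c>0$ is a small absolute constant. Let $\Phi$ be the sum of the distances to the undisplaced points $z_t+\rho p$. For $x=z_t+\rho\xi$ with $\xi\in[0,kg]^2$, Taylor expansion gives

$$\frac{\varphi_i(x)-\Phi(x)}{\delta}=q_i(\xi)+O\big(k^3g^3+n^2\rho+n\delta/\rho\big).$$

The three errors come from the cubic remainder of $H_i$, the other sites, and the second-order terms in $\delta$. For small $c$, their sum is at most $g^2/100$. Moving every focus by at most $\delta g^2/(100N)$ adds at most another $g^2/100$. This tolerance is at least $N^{-C}$.

**Counting faces.** For $2\le i\le k-1$ and $1\le j\le k-1$, consider the rectangle

$$[(i-1)g,(i+1)g]\times[jg,(j+1)g].$$

At its center, $q_i$ is below all other polynomials by at least $3g^2/16$. At each boundary point, another polynomial is below $q_i$ by at least $g^2/16$. Both gaps exceed the combined error $g^2/25$ of two functions. So the rectangle contains an entire face of cluster $i$ in its interior.

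For fixed $i$, these interiors are disjoint. There are therefore at least $n(k-2)(k-1)=\Omega(mN)$ faces. ◀

### E.2 Proof of Theorem 14

Identify the plane with $\mathbb C$. Let $P$ be the $n$-th roots of unity scaled by $\rho=1/100$. Let $P'$ be $P$ rotated by $\pi/n$, and put $f=\varphi_P-\varphi_{P'}$, using unit weights and zero offsets.

Write $\sqrt{1-u}=\sum_p\alpha_pu^p$. For $z=Re^{i\theta}$, $t=\rho/R\le1/2$ and $|\omega|=1$, we have

$$|z-\rho\omega|=R\sum_{p,q\ge0}\alpha_p\alpha_q\,t^{p+q}(\omega e^{-i\theta})^{p-q}.$$

In $f$, only the terms in which $p-q$ is an odd multiple of $n$ survive. Thus

$$f(z)=4nR\sum_{j\ge1\text{ odd}}\cos(jn\theta)\sum_{q\ge0}\alpha_{q+jn}\alpha_q\,t^{jn+2q}.$$

Here $\alpha_0=1$, the numbers $|\alpha_p|$ decrease, and $\sum_{q\ge1}|\alpha_q|t^{2q}=1-\sqrt{1-t^2}\le1/7$. For $n\ge2$, it follows that

$$f(z)=4nR\,\alpha_nt^n\big(\cos n\theta+E\big),\qquad |E|\le\frac17+\frac87\cdot\frac{t^{2n}}{1-t^{2n}}<\frac14.\tag{5}$$

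So $f$ has alternating signs on the rays $\theta=j\pi/n$. Since $|\alpha_n|=\Theta(n^{-3/2})$, its absolute value on these rays is at least $2^{-O(n)}$ for $1/4\le R\le1$.

Center $P,P'$ at $(1/4,1/4)$. Center a copy $Q,Q'$ at $(3/4,1/4)$, and let $h=\varphi_Q-\varphi_{Q'}$. Take the three clusters

$$P\cup Q,\qquad P'\cup Q,\qquad P\cup Q'.$$

The cell of the first cluster is $\{f<0,\ h<0\}$.

Use the rays of the first center with angles in $[40^\circ,50^\circ]$, and those of the second with angles in $[130^\circ,140^\circ]$. They form an $\Omega(n)\times\Omega(n)$ grid inside $B_0$, at distances between $1/4$ and $1$ from both centers. Each inner crossing of two negative rays belongs to the first cell. It is enclosed by a quadrilateral formed by the four neighboring positive rays, whose boundary avoids that cell.

This gives $\Omega(n^2)$ different faces. All the inequalities used have slack $2^{-O(n)}$, so they survive moving each focus by $2^{-CN}$. ◀

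### E.3 Proof of Theorem 15

It suffices to obtain $\Omega(n^{3/2})$ crossings with $O(n)$ foci. Let $P$ be the polygon above, centered at the origin, with $n\ge3$. Let $\Gamma$ be its ellipse of radius $r_0=\varphi_P(1)$.

By symmetry and strict convexity, $\varphi_P$ increases along every ray from the origin. By (5), $\varphi_P(1)-\varphi_P(e^{i\pi/n})=f(1)\ne0$. Hence, at the multiples of $\pi/n$, the radial function of $\Gamma$ alternates between $1$ and some $R'\ne1$.

Let $k=\lfloor\sqrt n\rfloor$. Choose a polynomial $q$ of degree $k$ with $k$ distinct roots strictly between $1$ and $R'^2$. Then $q(\|x\|^2)$ changes sign at least $2nk$ times around $\Gamma$.

**Approximating $q(\|x\|^2)$ by distances.** The Taylor polynomials of degree $2k$ at $0$ of the functions $\|x-a\|$, for $a\ne0$, span all polynomials of degree at most $2k$. Otherwise, a nonzero constant-coefficient operator $\Lambda(\partial)$ would annihilate $\|a\|$ away from the origin. The distribution $\Lambda(\partial)\|a\|$ would be supported at $0$, so its Fourier transform would be a polynomial. Away from $0$, that transform is a nonzero constant times $\Lambda(i\xi)\|\xi\|^{-3}$. This is impossible, because $\|\xi\|^3$ is not a rational function.

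Fix $\binom{2k+2}{2}=O(n)$ foci whose Taylor polynomials form a basis. For small $t>0$, let $h_t$ be the signed sum of distances to them whose Taylor polynomial is $q(\|x/t\|^2)$. With $n$ and $q$ fixed, its coefficients are $O(t^{-2k})$. Therefore

$$h_t(tx)=q(\|x\|^2)+O(t)$$

uniformly on bounded sets. For small enough $t$, the function $h(x)=h_t(tx)$ is thus a signed sum of $O(n)$ distances with at least $2nk$ sign changes around $\Gamma$.

**The two ellipses.** Write $h=h^+-h^-$, where both sums have positive weights. Consider the ellipses

$$\varphi_P+\delta h^-=r_0\qquad\text{and}\qquad\varphi_P+\delta h^+=r_0.$$

As $\delta\to0$, the radial function of the first converges to that of $\Gamma$. So, for small $\delta>0$, the function $h$ still changes sign at least $2nk$ times along the first ellipse. On that ellipse, $\varphi_P+\delta h^+-r_0=\delta h$. Each sign change is therefore a crossing with the second ellipse. ◀
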